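\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem*{Assumption}{H.1}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\sE}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\sN}{\mathbb{N}}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Logarithmic Regret for Episodic\\ Continuous-Time Linear-Quadratic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

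\begin{document}
\maketitle

\begin{abstract}
Basei, Guo, Hu and Zhang proved that a greedy least-squares algorithm controls an unknown linear diffusion with regret $\cO((\ln M)(\ln\ln M))$ over $M$ episodes. We give one short proof of this theorem and of its version for discrete-time observations. The key observation is pathwise: by a quadratic variation argument, the Gram matrix of a single episode is almost surely positive definite. The estimation error then follows from two applications of Markov's inequality, and no empirical matrix has to be compared with its mean. For the same algorithm and assumptions, the proof gives the sharper bound $\cO(\ln M+\ln(1/\delta))$ with probability at least $1-\delta$.
\end{abstract}

\section{Introduction}

The linear-quadratic (LQ) problem with unknown coefficients is a basic test case for reinforcement learning (RL) with continuous states and actions. Its regret depends on how much the optimal policy reveals about the coefficients.

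\subsection{Discrete-time RL}

For the ergodic LQ problem, the regret in general grows like the square root of the number of steps; see \citet{AS11} and \citet{MTR19} for upper bounds, and \citet{SF20} for a lower bound. Polylogarithmic regret becomes possible under identifiability conditions \citep{CCK20,VZL26}. The usual statistical tool in this literature is the self-normalized inequality for vector martingales of \citet{APS11}.

\subsection{Continuous-time RL}

For episodic problems with a finite horizon, \citet{BGHZ22} showed that a time-dependent optimal feedback can explore the whole parameter space by itself. They deduced that greedy least squares has regret $\cO((\ln M)(\ln\ln M))$ over $M$ episodes, and quantified the effect of discrete observations. These two theorems are the subject of the present paper.

Later work has mainly enlarged the model. \citet{GHZ21} treat convex costs and jumps, using concentration of sub-Weibull variables. \citet{STZ21} use conditionally sub-exponential variables, and obtain expected regret $\cO((\ln M)^2)$ for a phased algorithm in self-exploring linear-convex models. \citet{XGH24} adapt the argument of \citet{BGHZ22} to discrete-time risk-sensitive control, and \citet{BHX26} analyze fitted $Q$-learning for discretized diffusions. Both of the last two papers obtain the order $(\ln M)(\ln\ln M)$.

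\paragraph{Sources of difficulty in the existing analysis.}
The proof of \citet{BGHZ22} shows that both matrices in the least-squares estimator are close to their expectations. To do so, it writes their entries through iterated It\^o integrals, proves that these are uniformly sub-exponential, applies Bernstein's inequality, and perturbs a matrix inverse. A union bound with decreasing failure probabilities then links the successive updates, and causes the factor $\ln\ln M$. Self-normalized inequalities are also available in continuous time \citep{FSB22}, but they still leave one to bound the determinant and the smallest eigenvalue of the Gram matrix.

\paragraph{Our approach and contributions.}
We replace this analysis by three elementary steps.
\begin{itemize}
\item \emph{One episode excites every direction.} A linear functional that vanishes along the state-control path has zero quadratic variation, which the identifiability condition forbids (Lemma \ref{lem:pd}). As $\lmin$ is superadditive, a scalar Markov inequality then gives $\lmin(V_m)\ge\eps(m+\tr V_m)$ with high probability, where $V_m$ is the Gram matrix of $m$ episodes.
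\item \emph{This lower bound absorbs the errors.} The quadratic variation of the noise and the discretization bias are both controlled by $\tr V_m$. A scalar stochastic exponential therefore bounds the estimation error (Proposition \ref{prop:est}).
\item \emph{One maximal inequality handles all updates.} It keeps the estimates near the true parameter and also sums their squared errors. This removes the factor $\ln\ln M$.
\end{itemize}
Continuous observation is treated as stepsize zero, so the two theorems have a single proof. No result of \citet{BGHZ22} is assumed.

Several ingredients are borrowed. The algorithms, the division into performance gap and estimation error, and the use of the vanishing terminal gain in Lemma \ref{lem:pd} come from \citet{BGHZ22}, whose Proposition 3.10 shows that the \emph{expected} Gram matrix is positive definite. Almost sure invertibility of Gram matrices is familiar in drift estimation for Ornstein--Uhlenbeck processes \citep[see e.g.,][]{BL08}. That a smallest eigenvalue can be bounded without two-sided concentration is a theme of \citet{KM13} and \citet{O13}. The performance gap is the classical completion of squares \citep{YZ99}, and our two supermartingale bounds are instances of the method of \citet{V39}, surveyed by \citet{HRMS20}. To our knowledge, what is new is the use of single-episode excitation to prove the regret theorems, together with the sharper bound.

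\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean (Frobenius) norm, $\lmin$ for the smallest eigenvalue, and $\sS^n_0$ (resp.~$\sS^n_+$) for the symmetric positive semidefinite (resp.~definite) $n\times n$ matrices. In the proofs, $C$ is a constant that may change from line to line. It depends only on the problem data and on the bounded set of parameters under consideration.

\section{Problem formulation and main results}

\subsection{The episodic learning problem}

Let $W$ be an $n$-dimensional standard Brownian motion, and let $\theta^\star=(A^\star,B^\star)^\top\in\sR^{(n+d)\times n}$ be the unknown parameter. A bounded measurable gain $K:[0,T]\to\sR^{d\times n}$ generates the state and control
\begin{equation}\label{eq:state}
\dd X_t=(A^\star X_t+B^\star U_t)\,\dd t+\dd W_t,\qquad U_t=K_tX_t,\qquad X_0=x_0,
\end{equation}
and has the cost
\[
J(K)=\sE\int_0^T\big(X_t^\top QX_t+U_t^\top RU_t\big)\,\dd t,\qquad Q\in\sS^n_0,\quad R\in\sS^d_+.
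\]
We put $Z_t=(X_t^\top,U_t^\top)^\top$, so that the drift in \eqref{eq:state} is $(\theta^\star)^\top Z_t$.

For $\theta=(A,B)^\top$, the greedy gain is $K^\theta_t=-R^{-1}B^\top P^\theta_t$, where $P^\theta$ solves
\begin{equation}\label{eq:riccati}
\tfrac{\dd}{\dd t}P_t+A^\top P_t+P_tA-P_tBR^{-1}B^\top P_t+Q=0,\qquad P_T=0.
\end{equation}
By classical LQ theory \citep[Chapter 6]{YZ99}, this equation has a unique solution in $C^1([0,T];\sS^n_0)$, and $x^\top P^\theta_tx$ is the minimal cost of the noise-free system with parameter $\theta$ started from $x$ at time $t$. The gain $K^{\theta^\star}$ is optimal for the true system among all square-integrable adapted controls.

The episodes are copies of \eqref{eq:state} driven by independent Brownian motions. If the gain $K^i$, chosen from the earlier observations, is used in episode $i$, then the regret is the random variable
\[
\cR(M)=\sum_{i=1}^M\big(J(K^i)-J(K^{\theta^\star})\big).
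\]

\subsection{Continuous-time algorithm and its regret bound}

Each episode provides the two matrices
\begin{equation}\label{eq:VY}
V=\int_0^TZ_tZ_t^\top\,\dd t,\qquad Y=\int_0^TZ_t(\dd X_t)^\top.
\end{equation}
Let $V_m$ and $Y_m$ be their \emph{sums} over $m$ independent episodes with a common gain. The regularized least-squares estimator is
\begin{equation}\label{eq:ls}
\hat\theta=(I+V_m)^{-1}Y_m.
\end{equation}

\begin{quote}
\textbf{Algorithm 1} \citep{BGHZ22}. Fix $\theta_0$ and $m_0\in\sN$. In cycle $\ell=0,1,\dots$, use the gain $K^{\theta_\ell}$ for $m_\ell=2^\ell m_0$ episodes, and let $\theta_{\ell+1}$ be the estimator \eqref{eq:ls} computed from these episodes.
\end{quote}

The assumptions are those of \citet{BGHZ22}.

\begin{Assumption}
\textup{(1)} $T\in(0,\infty)$, $x_0\in\sR^n$, $\theta^\star,\theta_0\in\sR^{(n+d)\times n}$, $Q\in\sS^n_0$ and $R\in\sS^d_+$.

\noindent\textup{(2)} For each $\vartheta\in\{\theta^\star,\theta_0\}$, the only $v\in\sR^d$ with $(K^\vartheta_t)^\top v=0$ for all $t\in[0,T]$ is $v=0$.
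\end{Assumption}

\begin{Theorem}\label{thm:cont}
Under \textup{(H.1)}, there are $C_0,C_1>0$, depending only on the data in \textup{(H.1)}, with the following property. For every $\delta\in(0,1/e]$ and every integer $m_0\ge C_0(-\ln\delta)$, Algorithm 1 satisfies, with probability at least $1-\delta$,
\[
\cR(M)\le C_1(m_0+\ln M),\qquad\forall M\in\sN.
\]
\end{Theorem}

\begin{Remark}[\textbf{Comparison with the original bound}]\label{rmk:compare}
Theorem 2.2 of \citet{BGHZ22} takes $\delta\in(0,3/\pi^2)$ and $m_0=C(-\ln\delta)$ with any $C\ge C_0$. With probability at least $1-\pi^2\delta/3$, it bounds the regret by $C'(\ln M)(\ln\ln M-\ln\delta)$, where $C'$ is independent of $M$ and $\delta$. This expression is defined for $M\ge2$. In that range $\ln M>\frac12$ and $\ln\ln M>-\frac12$, while $-\ln\delta>1$. Hence, even after rounding $m_0$ up to an integer,
\[
m_0+\ln M\le(2C+3)(\ln M)(-\ln\delta)\le(4C+6)(\ln M)(\ln\ln M-\ln\delta).
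\]
Thus Theorem \ref{thm:cont} contains the original theorem.
\end{Remark}

\paragraph{Outline of the proof.}
The regret per episode is $\cO(|\theta_\ell-\theta^\star|^2)$. As long as $\theta_\ell$ equals $\theta_0$ or is near $\theta^\star$, the variable $m_\ell\min\{|\theta_{\ell+1}-\theta^\star|^2,1\}$ has a bounded conditional exponential moment. The sum of the first $L$ such variables is therefore $\cO(L-\ln\delta)$, simultaneously for all $L$. Applied to single terms, this bound keeps the estimates near $\theta^\star$. Applied to the whole sum, it bounds the regret.

\subsection{Discrete-time algorithm and its regret bound}

For $\theta=(A,B)^\top$, $\tau\in[0,T]$ and $P\in\sS^n_0$, define
\begin{align*}
g(\theta,\tau,P)&=-(R+\tau B^\top PB)^{-1}B^\top P(I+\tau A),\\
f(\theta,\tau,P)&=Q+A^\top P+PA+\tau A^\top PA+(I+\tau A)^\top PB\,g(\theta,\tau,P).
\end{align*}
Let $N\in\sN$, $\tau=T/N$ and $t_i=i\tau$. The Riccati recursion and its piecewise constant gain are given by $P^{\theta,\tau}_T=0$ and, for $0\le i<N$,
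\begin{equation}\label{eq:recursion}
P^{\theta,\tau}_{t_i}=P^{\theta,\tau}_{t_{i+1}}+\tau f(\theta,\tau,P^{\theta,\tau}_{t_{i+1}}),\qquad
K^{\theta,\tau}_t=g(\theta,\tau,P^{\theta,\tau}_{t_{i+1}}),\quad t\in[t_i,t_{i+1}).
\end{equation}
Here $x^\top P^{\theta,\tau}_{t_i}x$ is the minimum of $\tau\sum_{j=i}^{N-1}(y_j^\top Qy_j+u_j^\top Ru_j)$ subject to $y_i=x$ and $y_{j+1}=y_j+\tau(Ay_j+Bu_j)$ \citep[Section 4.1]{B05}. The gain is applied to the true system \eqref{eq:state}, and \eqref{eq:VY} is replaced by
\begin{equation}\label{eq:VYd}
V=\tau\sum_{i=0}^{N-1}Z_{t_i}Z_{t_i}^\top,\qquad Y=\sum_{i=0}^{N-1}Z_{t_i}(X_{t_{i+1}}-X_{t_i})^\top.
\end{equation}

\begin{quote}
\textbf{Algorithm 2} \citep{BGHZ22}. Fix $\theta_0$, $m_0\in\sN$ and $(N_\ell)_{\ell\ge0}\subset\sN$. In cycle $\ell$, put $\tau_\ell=T/N_\ell$, use the gain $K^{\theta_\ell,\tau_\ell}$ for $m_\ell=2^\ell m_0$ episodes, and compute $\theta_{\ell+1}$ from these episodes by \eqref{eq:ls} and \eqref{eq:VYd}.
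\end{quote}

Let $L(M)$ be the index of the cycle containing episode $M$. Since $M>m_0(2^{L(M)}-1)$, we have $L(M)\le\log_2M$.

\begin{Theorem}\label{thm:disc}
Under \textup{(H.1)}, there are $C_0,C_1>0$ and $n_0\in\sN$, depending only on the data in \textup{(H.1)}, with the following property. If $\delta\in(0,1/e]$, $m_0\ge C_0(-\ln\delta)$ and $N_\ell\ge n_0$ for all $\ell$, then Algorithm 2 satisfies, with probability at least $1-\delta$,
\[
\cR(M)\le C_1\Big(m_0+\ln M+m_0\sum_{\ell=0}^{L(M)}2^\ell N_\ell^{-2}\Big),\qquad\forall M\in\sN.
\]
\end{Theorem}

By the computation in Remark \ref{rmk:compare}, this contains Theorem 2.3 of \citet{BGHZ22}. The upper limit of the sum is written there as $\ln M$. It stands for the index of the last cycle, and cannot be read as a natural logarithm (Remark \ref{rmk:limit}).

\section{Proofs of Theorems \ref{thm:cont} and \ref{thm:disc}}

We assume (H.1) throughout. Stepsizes range over $\cT=\{0\}\cup\{T/N:N\in\sN\}$, where $\tau=0$ stands for continuous observation, with $P^{\theta,0}=P^\theta$ and $K^{\theta,0}=K^\theta$. \emph{For Theorem \ref{thm:cont} alone, take $\tau=0$ everywhere.}

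Put $\underline t=t_i$ and $\bar t=t_{i+1}$ if $\tau>0$ and $t\in[t_i,t_{i+1})$, and put $\underline t=\bar t=t$ if $\tau=0$ or $t=T$. The superscript $(\theta,\tau)$ on $X$, $Z$ and $V$ refers to an episode with gain $K^{\theta,\tau}$ and stepsize $\tau$, all driven by the same $W$. We omit it when $(\theta,\tau)$ is fixed. In both settings, $V=\int_0^TZ_{\underline t}Z_{\underline t}^\top\,\dd t$.

\subsection{Stability of feedback controls and trajectories}

Let $\xi=1+\sup_{t\le T}|W_t|$. By the reflection principle, $\sE e^{a\xi^2}<\infty$ for all small $a>0$.

\begin{Lemma}\label{lem:stab}
Uniformly over $\theta,\vartheta$ in a bounded set, $\tau\in\cT$ and $t\in[0,T]$,
\begin{align*}
|K^{\theta,\tau}_t|&\le C,& |K^{\theta,\tau}_t-K^{\vartheta,0}_t|&\le C(|\theta-\vartheta|+\tau),\\
|Z^{\theta,\tau}_t|&\le C\xi,& |Z^{\theta,\tau}_t-Z^{\vartheta,0}_t|&\le C(|\theta-\vartheta|+\tau)\,\xi.
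\end{align*}
\end{Lemma}

\begin{proof}
For $\tau>0$, interpolate $P^{\theta,\tau}$ linearly between grid points. Then \eqref{eq:riccati} and \eqref{eq:recursion} both read
\[
P^{\theta,\tau}_t=\int_t^Tf(\theta,\tau,P^{\theta,\tau}_{\bar s})\,\dd s,\qquad K^{\theta,\tau}_t=g(\theta,\tau,P^{\theta,\tau}_{\bar t}).
\]
Comparison with the zero control gives $0\le x^\top P^{\theta,\tau}_tx\le T|Q|e^{2T|A|}|x|^2$. The maps $f$ and $g$ are bounded and Lipschitz on bounded subsets of their domain, because $\lmin(R+\tau B^\top PB)\ge\lmin(R)>0$. Hence $|P^{\theta,\tau}_{\bar s}-P^{\theta,\tau}_s|\le C\tau$, and
\[
|P^{\theta,\tau}_t-P^{\vartheta,0}_t|\le C\int_t^T\big(|\theta-\vartheta|+\tau+|P^{\theta,\tau}_s-P^{\vartheta,0}_s|\big)\,\dd s.
\]
Gronwall's inequality and the formula for $K^{\theta,\tau}$ give the first line of the lemma. For the second, apply Gronwall's inequality pathwise, first to \eqref{eq:state} and then to $\Delta=X^{\theta,\tau}-X^{\vartheta,0}$, which satisfies
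\[
\Delta_t=\int_0^t\big((A^\star+B^\star K^{\vartheta,0}_s)\Delta_s+B^\star(K^{\theta,\tau}_s-K^{\vartheta,0}_s)X^{\theta,\tau}_s\big)\,\dd s.
\]
The resulting bounds pass from $X$ to $Z$ since $U=KX$.
\end{proof}

\subsection{Excitation by a single episode}

The next lemma is the heart of the proof.

\begin{Lemma}\label{lem:pd}
For $\vartheta\in\{\theta^\star,\theta_0\}$, we have $\lmin(V^{\vartheta,0})>0$ almost surely.
\end{Lemma}

\begin{proof}
As $K^\vartheta$ is $C^1$, the process $Z=Z^{\vartheta,0}$ is a continuous semimartingale. Its quadratic covariation matrix $G$ at time $T$ is deterministic, and for $w=(u^\top,v^\top)^\top\in\sR^{n+d}$,
\[
w^\top Gw=\int_0^T|u+(K^\vartheta_t)^\top v|^2\,\dd t.
\]
If this vanishes, then $u=0$ because $K^\vartheta_T=0$, and then $v=0$ by (H.1(2)). So $G$ is positive definite.

Along a suitable deterministic sequence of partitions $(s_i)$ of $[0,T]$, the matrices $\sum_i(Z_{s_{i+1}}-Z_{s_i})(Z_{s_{i+1}}-Z_{s_i})^\top$ converge to $G$ almost surely. Fix a path on which they do. If $w^\top Vw=0$, then $w^\top Z_t=0$ for all $t$ by continuity. Thus $w^\top Gw=0$, and $w=0$.
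\end{proof}

\begin{Proposition}\label{prop:gram}
There is $\eps\in(0,1]$ such that, for all $\theta$ in $\Theta:=\{\theta:|\theta-\theta^\star|\le\eps\}\cup\{\theta_0\}$, all $\tau\in\cT\cap[0,\eps]$ and all $m\in\sN$,
\[
\sP\big(\lmin(V_m)<\eps(m+\tr V_m)\big)\le e^{-\eps m}.
\]
\end{Proposition}

\begin{proof}
Let $\vartheta\in\{\theta^\star,\theta_0\}$, and let $(a,\theta,\tau)\to(0,\vartheta,0)$ with $a>0$. By Lemma \ref{lem:stab} and the continuity of $Z^{\vartheta,0}$, we have $V^{\theta,\tau}\to V^{\vartheta,0}$ pathwise, and $\tr V^{\theta,\tau}\le C\xi^2$. Dominated convergence and Lemma \ref{lem:pd} give
\[
\sE\exp\big(a(2+\tr V^{\theta,\tau})-\lmin(V^{\theta,\tau})\big)\longrightarrow\sE\exp\big(-\lmin(V^{\vartheta,0})\big)<1.
\]
Choose $\eps\in(0,1]$ so that, for both values of $\vartheta$, the left side is at most $1$ whenever $a$, $|\theta-\vartheta|$ and $\tau$ are at most $\eps$. The trace is additive, $\lmin$ is superadditive, and the episodes are independent. Therefore
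\[
\sE\exp\big(\eps(2m+\tr V_m)-\lmin(V_m)\big)\le1,
\]
and Markov's inequality finishes the proof.
\end{proof}

\subsection{Regret analysis of the two algorithms}

From now on, $\eps$ and $\Theta$ are those of Proposition \ref{prop:gram}.

\paragraph{Step 1: The performance gap.}

\begin{Proposition}\label{prop:gap}
For all $\theta\in\Theta$ and $\tau\in\cT$,
\[
0\le J(K^{\theta,\tau})-J(K^{\theta^\star})\le C(|\theta-\theta^\star|^2+\tau^2).
\]
\end{Proposition}

\begin{proof}
For any bounded gain $K$, It\^o's formula and \eqref{eq:riccati} show that $X_t^\top P^{\theta^\star}_tX_t$ has the drift
\[
|R^{1/2}(U_t-K^{\theta^\star}_tX_t)|^2-X_t^\top QX_t-U_t^\top RU_t+\tr P^{\theta^\star}_t
\]
and a square-integrable martingale part. Since $P^{\theta^\star}_T=0$, integrating and taking expectations gives
\begin{equation}\label{eq:square}
J(K)=x_0^\top P^{\theta^\star}_0x_0+\int_0^T\tr P^{\theta^\star}_t\,\dd t+\sE\int_0^T|R^{1/2}(K_t-K^{\theta^\star}_t)X_t|^2\,\dd t.
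\end{equation}
The last term is thus $J(K)-J(K^{\theta^\star})$, and Lemma \ref{lem:stab} bounds it.
\end{proof}

\paragraph{Step 2: The estimation error.}

\begin{Proposition}\label{prop:est}
There are $b\ge2$, $c>0$ and $\gamma\ge1$ such that, for all $\theta\in\Theta$, $\tau\in\cT\cap[0,\eps]$ and $m\in\sN$, the estimator \eqref{eq:ls} from $m$ episodes with gain $K^{\theta,\tau}$ satisfies
\[
\sP\big(|\hat\theta-\theta^\star|>r+\gamma\tau\big)\le b\,e^{-cmr^2},\qquad\forall r\in[0,1].
\]
\end{Proposition}

\begin{proof}
For a constant $\kappa\ge1$ independent of $\theta$ and $\tau$, each episode satisfies
\begin{equation}\label{eq:decomp}
Y=V\theta^\star+S+D,\qquad|D|\le\kappa\tau\tr V,
\end{equation}
where every entry of $S$ is an It\^o integral with quadratic variation at most $\kappa\tr V$. Indeed, for $\tau=0$, take $S=\int_0^TZ_t(\dd W_t)^\top$ and $D=0$. For $\tau>0$, put $F_i=A^\star+B^\star K^{\theta,\tau}_{t_i}$ and solve \eqref{eq:state} over one step:
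\[
X_{t_{i+1}}-X_{t_i}=\tau(\theta^\star)^\top Z_{t_i}+\int_{t_i}^{t_{i+1}}e^{(t_{i+1}-s)F_i}\,\dd W_s+(e^{\tau F_i}-I-\tau F_i)X_{t_i}.
\]
Inserted in \eqref{eq:VYd}, these three terms give $V\theta^\star$, $S$ and $D$. The stated bounds hold because $|F_i|\le C$, so that $|e^{(t_{i+1}-s)F_i}|\le C$ and $|e^{\tau F_i}-I-\tau F_i|\le C\tau^2$.

Summing \eqref{eq:decomp} over the episodes gives $(I+V_m)(\hat\theta-\theta^\star)=S_m-\theta^\star+D_m$. Put $\gamma=\kappa/\eps$. By Proposition \ref{prop:gram}, outside an event of probability at most $e^{-\eps m}$,
\begin{equation}\label{eq:error}
|\hat\theta-\theta^\star|\le\frac{|S_m-\theta^\star|}{\eps(m+\tr V_m)}+\gamma\tau.
\end{equation}
Let $k=n(n+d)$, $\lambda=\eps r/(\kappa\sqrt k)\le1$ and $c=\eps^2/(\kappa k)\le\eps$. If the fraction in \eqref{eq:error} exceeds $r$, then one of the $2k$ entries $\zeta$ of $S_m$ and $-S_m$ satisfies $\zeta+|\theta^\star|>\kappa\lambda(m+\tr V_m)$, and so
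\begin{equation}\label{eq:cross}
\lambda\zeta-\tfrac12\kappa\lambda^2\tr V_m\ge\kappa\lambda^2m-|\theta^\star|=cmr^2-|\theta^\star|.
\end{equation}
For each fixed entry, $\sE\exp(\lambda\zeta-\frac12\kappa\lambda^2\tr V_m)\le1$, since a stochastic exponential has mean at most $1$ and the episodes are independent. By Markov's inequality, \eqref{eq:cross} has probability at most $e^{|\theta^\star|-cmr^2}$. As $e^{-\eps m}\le e^{-cmr^2}$, the claim holds with $b=1+2ke^{|\theta^\star|}$.
\end{proof}

\paragraph{Step 3: Summation over the cycles.}
We use the maximal inequality of \citet{V39}: a nonnegative supermartingale $(E_L)_{L\ge0}$ with $E_0=1$ satisfies $\sP(\sup_LE_L>1/\delta)\le\delta$.

\begin{proof}[Proof of Theorems \ref{thm:cont} and \ref{thm:disc}]
For Algorithm 1, put $\tau_\ell=0$. For Algorithm 2, take $n_0\ge2\gamma T/\eps$. In both cases $\tau_\ell\le\gamma\tau_\ell\le\eps/2$. Let $\cG_\ell$ be generated by the Brownian motions of the cycles before cycle $\ell$, and define
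\[
r_\ell=\min\big\{(|\theta_{\ell+1}-\theta^\star|-\gamma\tau_\ell)^+,\,1\big\}\,\mathbf 1_{\{\theta_\ell\in\Theta\}}.
\]
Given $\cG_\ell$, the parameter $\theta_\ell$ is fixed and the episodes of cycle $\ell$ are independent. Proposition \ref{prop:est} and $r_\ell\le1$ thus give $\sP(cm_\ell r_\ell^2>x\mid\cG_\ell)\le be^{-x}$ for all $x\ge0$. Hence
\[
\sE\big[e^{cm_\ell r_\ell^2/2}\,\big|\,\cG_\ell\big]\le1+\int_0^\infty\tfrac12e^{x/2}\,be^{-x}\,\dd x=1+b,
\]
and $E_L=\prod_{\ell<L}\big(e^{cm_\ell r_\ell^2/2}/(1+b)\big)$ is a supermartingale. Put $C_2=2\ln(1+b)/c\ge2/c$. By Ville's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:sum}
\sum_{\ell<L}m_\ell r_\ell^2\le C_2(L-\ln\delta),\qquad\forall L\ge0.
\end{equation}

We work on this event and take $C_0=8C_2/\eps^2$. Keeping one term of \eqref{eq:sum}, and using $-\ln\delta\ge1$, we get
\[
r_\ell^2\le\frac{C_2(\ell+1-\ln\delta)}{2^\ell C_0(-\ln\delta)}\le\frac{C_2(\ell+2)}{2^\ell C_0}\le\frac{\eps^2}{4}<1.
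\]
So $\theta_\ell\in\Theta$ implies $|\theta_{\ell+1}-\theta^\star|\le r_\ell+\gamma\tau_\ell\le\eps$. Since $\theta_0\in\Theta$, every $\theta_\ell$ lies in $\Theta$, and this estimate holds for all $\ell$. With $L=L(M)$, Proposition \ref{prop:gap} and $m_{\ell+1}=2m_\ell$ now give
\[
\cR(M)\le C\sum_{\ell=0}^Lm_\ell\big(|\theta_\ell-\theta^\star|^2+\tau_\ell^2\big)\le C\Big(m_0+\sum_{\ell<L}m_\ell r_\ell^2+\sum_{\ell=0}^Lm_\ell\tau_\ell^2\Big).
\]
By \eqref{eq:sum}, the middle term is at most $C_2(\log_2M+m_0/C_0)$. The last term is zero for Algorithm 1, and equals $T^2m_0\sum_{\ell=0}^L2^\ell N_\ell^{-2}$ for Algorithm 2.
\end{proof}

\begin{Remark}[\textbf{The upper limit in Theorem \ref{thm:disc}}]\label{rmk:limit}
Suppose that $\tau_\ell=\tau>0$ for all $\ell$. The gain $K^{\theta^\star}$ is continuous and nonconstant, so it is not a step function. Also, $X_t$ is a nondegenerate Gaussian vector for $t>0$. By \eqref{eq:square}, the continuous function $\theta\mapsto J(K^{\theta,\tau})-J(K^{\theta^\star})$ is therefore positive on the compact set $\Theta$, and the regret grows linearly on the event \eqref{eq:sum}. Since $\sum_{\ell\le\ln M}2^\ell\le2M^{\ln2}=o(M)$, the limit $L(M)$ cannot be replaced by the natural logarithm of $M$. This agrees with \citet{BGHZ22}, who read their own bound as linear in $M$ for a fixed stepsize.
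\end{Remark}

\end{document}
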